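\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Pa}{\mathcal P}
\newcommand{\A}{\mathbf A}

\begin{document}

\title{Sharp Thresholds for Information Loss in Graph Encoder Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The encoder embedding replaces a graph by the sums of its rows over the classes of a vertex partition. We determine how much this costs in vertex classification, and what it takes to remove the cost. Consider a latent position graph with $n$ vertices and degrees of order $d$, and an algorithm that computes $t$ successive encoder embeddings, refining its partition into at most $k$ classes. For binary graphs with edge probabilities of comparable size, we identify the exact limit of the optimal error when $k(d+k\log^2 n)d^{t-1}=o(n)$. The lower bound allows arbitrary adaptivity and unlimited computation. Conversely, if $k\to\infty$ and $k(d+k)d^{t-1}\gg n$, and either $t\le2$ or $k=O(d)$, a polynomial-time algorithm attains the Bayes error without knowing the model. This also holds for weighted graphs, distance matrices and kernel matrices. In particular, the critical dimension for one pass is $\min(n/d,\sqrt n)$, up to a logarithm in the second term. Below it, no one-hot embedding improves on the one built from the class labels. Above it, a suitable one-hot embedding loses nothing.
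\end{abstract}

\section{Introduction}

Vertex classification usually starts by mapping the vertices of a graph to a low-dimensional space. For spectral embedding, this step is known to be harmless: on dot product graphs, and on latent position graphs with suitable positive definite kernels, classifiers trained on the embedding approach the Bayes error \cite{STP,TSP}.

The one-hot encoder embedding \cite{SWP} is a cheaper alternative. It multiplies the graph matrix by the normalized indicator matrix of the labels, which takes one pass over the edges. Shen \cite{Shen} extended it to weighted graphs, distance matrices and kernel matrices, and gave conditions under which discriminant analysis is optimal among classifiers that act on the embedding. That paper notes that the embedding itself may discard information, and leaves the matter open. The refined embedding of \cite{Refined} tries to recover this information by splitting classes and embedding again. What can be gained from more classes and more passes, and how many of each are needed before nothing is lost?

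We answer this question in terms of population errors $L_1\ge L_2\ge\cdots\ge L^*$. Here $L_1$ is the Bayes error of the limiting embedding in \cite{Shen}, and $L^*$ is the Bayes error of the identifiable latent position. With $t$ passes, the optimal error is $L_t$ below a critical dimension and $L^*$ above it:
\[
\begin{array}{c|c}
\text{passes}&\text{critical dimension}\\\hline
1&\min(n/d,\ \sqrt n)\\
2&\min(n/d^2,\ \sqrt{n/d})\\
t,\ \text{provided } d^{t+1}\ge n\log^2n& n/d^{t}
\end{array}
\]
The square-root thresholds are determined up to a factor $\log n$. Under the condition in the last row there is no logarithmic loss. The jump can be from chance level to zero error. The square roots arise because an undirected edge is recorded in two rows of the embedding, and the correlation between these records becomes usable at dimension $\sqrt n$, however slowly the degree grows.

Three lines of earlier work are closest. The $\sigma$-fields that define $L_t$ are a labeled version of color refinement for graphons \cite{GR}. Keriven and Vaiter \cite{KV} describe by a similar closure the limits of graph neural networks whose parameters do not depend on $n$. Such results concern fixed algorithms, and do not detect the thresholds above. For unrestricted adaptive matrix--vector queries, Simchowitz, El Alaoui and Recht \cite{SER} prove lower bounds in spiked Gaussian matrices. We take from them, and from \cite{PW}, the plan of bounding the growth of information in each round. Their argument uses the rotational invariance of Gaussian noise, whereas a sparse graph conditioned on exact counts has dependent edges. We handle this dependence with permanents and matrix scaling, two tools combined for a different purpose in \cite{LSW}. Finally, Dasarathy et al.\ \cite{DSBN} reconstruct a whole sparse graph from a two-sided sketch of dimension $O(\sqrt{nd}\log n)$. For classification from the encoder embedding, the degree drops out of this bound.

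\section{General Graph Model and Encoder Algorithms}

\subsection{Model Definition}

Let $(X_i,Y_i)$, $i\in[n]$, be independent copies of $(X,Y)$, where $X$ lies in a standard Borel space and $Y\in[K]$. Write $\eta_y(x)=P(Y=y\mid X=x)$. Each label is observed independently with probability $\pi\in(0,1)$, and the other vertices are test vertices.

Given these variables, the entries $A_{ij}=A_{ji}$, $i<j$, are independent, and $A_{ii}=0$. With probability $1-\rho$ the entry is zero. Otherwise it is a weight in $[0,1]$ whose law depends symmetrically on $(X_i,X_j)$, with mean $\kappa_{ij}=\kappa(X_i,X_j)$ and second moment $\kappa_2(X_i,X_j)$. We put $d=n\rho$. Of the model parameters, only $\rho$ depends on $n$. No smoothness, rank or definiteness condition is placed on $\kappa$.

\subsection{Examples}
\begin{itemize}
\item Binary graphs have $A_{ij}\sim\operatorname{Bernoulli}(\rho\kappa_{ij})$ and $\kappa_2=\kappa$. They include block models and dot product graphs.
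\item Bounded distance and kernel matrices, rescaled to $[0,1]$, have deterministic weights and $\kappa_2=\kappa^2$. They are complete if $\rho=1$ and subsampled otherwise.
\item A binary graph with independent, identically distributed edge weights has $\kappa_2$ proportional to $\kappa$.
\end{itemize}

\subsection{Encoder Algorithms}

\begin{definition}
An encoder algorithm with $t$ passes and dimension $k$ chooses partitions $\Pa_1,\ldots,\Pa_t$ of $[n]$, each refining the previous one and having at most $k$ cells. Pass $s$ returns the sums
\[
\sum_{j\in b}A_{ij},\qquad i\in[n],\ b\in\Pa_s .
\]
The partition $\Pa_s$ may depend arbitrarily on the observed labels, the earlier passes and a random seed. After pass $t$ the algorithm outputs labels $\hat Y_i$. Its error is
\[
L=\frac{E\,\#\{\text{test vertices } i:\hat Y_i\ne Y_i\}}{(1-\pi)n}.
\]
\end{definition}

The method of \cite{Shen}, followed by any normalization and any classifier, has $t=1$ and $k=K+1$, the last cell holding the test vertices. Methods whose partitions are not nested, such as self-training, are covered by passing to common refinements.

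\subsection{Population Errors}

Let $Tg(x)=E[\kappa(x,X)g(X)]$. Starting from the trivial $\sigma$-field $\F_0$ on the latent space, define
\begin{align*}
\F_{s+1}&=\sigma\{T(g\eta_y):\ y\in[K],\ g\text{ bounded and }\F_s\text{-measurable}\},\\
\F^*=\F^*(\kappa)&=\sigma\{Tg:\ g\text{ bounded}\}.
\end{align*}
We work modulo null sets and fix countable generating families. Then $\F_0\subset\F_1\subset\cdots\subset\F^*$. Let $L_t$ and $L^*$ be the Bayes errors for predicting $Y$ from $\F_t$ and from $\F^*$.

The field $\F_1$ is generated by the class-wise mean vector $\mu_x$ of \cite[Theorem 1]{Shen}. If distinct points $x$ give distinct elements $\kappa(x,\cdot)$ of $L^2$, then $L^*$ is the Bayes error of $X$. The spectral expansion of $T$ shows that $\kappa$ is $\F^*\otimes\F^*$-measurable. Hence, on a binary graph, even a classifier that sees all of $\A$ has error at least $L^*$.

\section{Main Theorems}

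\subsection{Assumptions}
\begin{itemize}
\item In the lower bound, the graph is binary, $c\le\kappa\le1$ for some $c>0$, and $\log n\le d\le n/2$ with $n\ge3$. The algorithm may know the model.
\item In the upper bounds, $t$ is fixed, $d\to\infty$ and $k\to\infty$. The algorithm knows only $n,d,k,t$ and $K$.
\item In Theorem~\ref{thm3}(b) only, $\kappa$ is a Borel function of $\kappa_2$. All three examples above satisfy this.
\end{itemize}

\subsection{A Lower Bound for All Encoder Algorithms}

In this subsection $C$ denotes constants that depend only on $c$. We write $D(P\|Q)$ for relative entropy and repeatedly use the variational inequality
\begin{equation}\label{DV}
E_PF\le D(P\|Q)+\log E_Qe^F .
\end{equation}
We also need a standard consequence of Br\`egman's theorem \cite{Bregman}, which states that a $0/1$ matrix with row sums $m_h$ has permanent at most $\prod_h(m_h!)^{1/m_h}$; compare \cite{Soules}.

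\begin{lemma}\label{perm}
If a positive $N\times N$ matrix has entry sum $S$, and any two entries have ratio at most $\gamma$, then its permanent is at most $(eN)^{2\gamma}(S/(eN))^N$.
\end{lemma}
\begin{proof}
Scale the largest entry to $1$. A row with sum $r\ge N/\gamma$ lies below a convex combination of $0/1$ rows with $m=\lceil r\rceil$ ones, and
\[
(m!)^{1/m}\le(m/e)(em)^{1/m}\le(r/e)(eN)^{2\gamma/N}.
\]
Apply multilinearity, Br\`egman's theorem and the inequality of arithmetic and geometric means.
\end{proof}

\begin{theorem}\label{thm1}
Every encoder algorithm with $t$ passes and dimension $k$ satisfies
\[
L\ \ge\ L_t-\frac1{1-\pi}\left(\frac{C^t\,k\,(d+k\log^2n)\,d^{t-1}}{n}\right)^{1/2}.
\]
\end{theorem}

\begin{proof}
Conditioning on the seed, we may assume that the algorithm is deterministic. Put $H=kd+k^2\log^2n$.

\medskip\noindent\textbf{Step 1: Types and data.}
Let $\tilde Y_i=Y_i$ for labeled vertices and $\tilde Y_i=0$ otherwise, and let $\xi_i=(X_i,\tilde Y_i)$. Let $\G_s$ be the $\sigma$-field on the type space generated by $\F_s$ and $\tilde Y$. Let $\bar\G_s$ record the $\G_s$-information of all $n$ vertices. Given $\bar\G_s$, the types remain independent.

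Let $\bar\kappa^s\in[c,1]$ be a version of $E[\kappa\mid\G_{s+1}\otimes\G_s]$, and write $\bar\kappa^s_{ij}=\bar\kappa^s(\xi_i,\xi_j)$. For bounded $\G_s$-measurable $g$, the function $x\mapsto E[\kappa(x,X_j)g(\xi_j)]$ is $\F_{s+1}$-measurable. So $\bar\kappa^s$ is also the conditional expectation of $\kappa$ given the whole first argument and the $\G_s$-information of the second. Therefore
\begin{equation}\label{center}
f^s_{ij}:=\kappa_{ij}-\bar\kappa^s_{ij}\quad\text{satisfies}\quad |f^s_{ij}|\le1,\qquad E[f^s_{ij}\mid\xi_i,\bar\G_s]=0\quad(i\ne j).
\end{equation}

Orient each edge by a fair coin, so that $\A=B+B^\top$. Put $M_{ij}=\rho\kappa_{ij}/2$, also for $i=j$. We reveal more than the algorithm sees, in stages $\tau=1,\frac32,2,\ldots,t$. At stage $\tau$ we reveal
\[
R^+_{ib}=\sum_{j\in b}B_{ij}\quad(b\in\Pa_{\lceil\tau\rceil}),\qquad
R^-_{ja}=\sum_{i\in a}B_{ij}\quad(a\in\Pa_{\lfloor\tau\rfloor}).
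\]
Let $\Pi_\tau$ be all counts revealed so far. The block $(a,b)$ contains $N_{ab}=\sum_{i\in a}R^+_{ib}=\sum_{j\in b}R^-_{ja}$ edges, and $N$ is the total number of edges. Blocks without edges are omitted from sums over blocks. Our goal is to bound
\[
J_s=I(\xi;\Pi_s\mid\bar\G_s).
\]

\medskip\noindent\textbf{Step 2: A reference law.}
We define a law $Q$ for the counts, together with weights $\lambda^\pm$. At stage $1$ the counts are independent Poisson variables with means
\[
\lambda^+_{ib}=\lambda^-_{ib}=\frac\rho2\sum_{j\in b}\bar\kappa^0_{ij}.
\]
To go from stage $s$ to $s+\frac12$, consider a block $(a,b)$. For $i\in a$ and each new cell $b'\subset b$, set
\begin{equation}\label{update}
\lambda^+_{ib'}=\frac\rho2\sum_{j\in b'}\bar\kappa^s_{ij}\frac{R^-_{ja}}{\lambda^-_{ja}},\qquad
\hat\lambda_{ib}=\sum_{b'\subset b}\lambda^+_{ib'},\qquad q_{ib'}=\frac{\lambda^+_{ib'}}{\hat\lambda_{ib}}.
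\end{equation}
A primed cell always refers to the new stage, even if it equals the old cell as a set. Under $Q$, each of the $R^+_{ib}$ edges independently chooses $b'$ with probability $q_{ib'}$. The weights $\lambda^-$ are unchanged. The step from $s+\frac12$ to $s+1$ is the same with rows and columns exchanged: it splits $R^-$, using $\bar\kappa^s_{ji}$ and the current $R^+/\lambda^+$. We discard histories that no graph can produce, so $Q$ is a subprobability law.

The weights are always balanced. In a block $(a,b)$, any two of the $\lambda^+_{ib}$, $i\in a$, have ratio at most $1/c$, and likewise for the $\lambda^-_{ja}$, $j\in b$.

Put $D_\tau=E\log[P(\Pi_\tau\mid\xi)/Q(\Pi_\tau\mid\xi)]\ge0$. By the chain rule, $D_{\tau+1/2}-D_\tau$ is the expected relative entropy between the two transitions. At an integer stage $s$, the weights and $Q$ are functions of $(\Pi_s,\bar\G_s)$. Hence
\begin{equation}\label{JD}
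J_s\le D_s .
\end{equation}

\medskip\noindent\textbf{Step 3: The first pass.}
We show that
\begin{equation}\label{first}
J_1\le D_1\le CH.
\end{equation}
Condition on $\xi$, which fixes $\Pa_1$, and let $\Sigma_i=(R^+_{ib},R^-_{ib})_b$. The conditional relative entropy is the sum of the marginal relative entropies and the total correlation $\sum_i\operatorname{Ent}(\Sigma_i)-\operatorname{Ent}(\Sigma_1,\ldots,\Sigma_n)$.

Consider the marginals. For fixed $i$, different cells $b$ are independent. Under both laws the total $R^+_{ib}+R^-_{ib}$ is split by fair coins, so only this total matters. By \cite[Theorem 1]{KHJ}, a sum of independent Bernoulli$(p_j)$ variables with mean $\mu$ has relative entropy at most $\mu^{-1}\sum_jp_j^3/(1-p_j)$ from Poisson$(\mu)$. Here this is at most $2\rho^2$. Changing the Poisson mean to $2\lambda^+_{ib}\ge c\rho|b|$ adds at most $(\mu-2\lambda^+_{ib})^2/(2\lambda^+_{ib})$, whose expectation is at most $C\rho$ by \eqref{center}. The marginals thus contribute at most $Cnk\rho=Ckd$.

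For the total correlation, insert the pairs $e=\{i,j\}$, $i<j$, in lexicographic order of $(j,i)$. Let $B_e$ be the three-valued state of $e$, and let $\Sigma$ now count the pairs inserted up to and including $e$. Inserting $e$ raises the total correlation by
\[
I(B_e;\Sigma_i)+I(B_e;\Sigma_j)-I(B_e;\Sigma)\le I(\Sigma_i;\Sigma_j),
\]
because $\Sigma_i$ and $\Sigma_j$ are independent given $B_e$.

Suppose that $u$ inserted pairs join $i$ to the cell of $j$. The state of each, as seen from $i$, has a law at least $\theta=\min(c,\frac12)$ times the law of $B_e$. We may therefore generate each of the $u-1$ other states as an independent copy of $B_e$ with probability $\theta$, and from another law otherwise. Reveal which states are copies, and reveal all states at $i$ except $B_e$ and its copies. Then $\Sigma_i$ gives only the empirical distribution of these i.i.d.\ variables. By symmetry, as in \cite{DKS}, and by Jensen's inequality, every $g(B_e)$ with mean $0$ and variance $1$ satisfies
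\[
E\big(E[g\mid\Sigma_i]\big)^2\le E\frac1{1+\operatorname{Bin}(u-1,\theta)}\le\frac1{\theta u}.
\]
The same holds at $j$, with the number $v$ of inserted pairs joining $j$ to the cell of $i$.

Let $1,g_1,g_2$ be an orthonormal basis of functions of $B_e$. The density of $(\Sigma_i,\Sigma_j)$ relative to the product of its marginals is $1+\sum_lE[g_l\mid\Sigma_i]E[g_l\mid\Sigma_j]$. Bounding relative entropy by $\chi^2$ gives $I(\Sigma_i;\Sigma_j)\le4/(\theta^2uv)$. If $x_i$ is the rank of $i$ within its cell, then $u\ge x_j/2$ and $v=x_i$. The total correlation is therefore at most $C(\sum_i1/x_i)^2\le Ck^2\log^2n$. This proves \eqref{first}.

\medskip\noindent\textbf{Step 4: A potential that controls $D_\tau$.}
Define $\Lambda_\tau$, $S_{ab}$ and $\Phi_\tau$ by
\begin{align*}
Q(\Pi_\tau\mid\xi)&=e^{-\Lambda_\tau}\prod_{i,b}\frac{(\lambda^+_{ib})^{R^+_{ib}}}{R^+_{ib}!}\prod_{j,a}\frac{(\lambda^-_{ja})^{R^-_{ja}}}{R^-_{ja}!},\\
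S_{ab}&=\sum_{i\in a,\,j\in b}M_{ij}\frac{R^+_{ib}R^-_{ja}}{\lambda^+_{ib}\lambda^-_{ja}},\qquad
\Phi_\tau=\Lambda_\tau-\Lambda_1+\sum_{a,b}N_{ab}\log\frac{S_{ab}}{N_{ab}}.
\end{align*}
In particular, $\Lambda_1=\rho\sum_{i,j}\bar\kappa^0_{ij}$.

Fix $\xi$ and a value of $\Pi_\tau$. This fixes the partitions, so adaptivity plays no role in the following pointwise bound. Since $\rho\le\frac12$,
\[
P(B\mid\xi)\le\exp\Big(2\rho N-\rho\sum_{i<j}\kappa_{ij}\Big)\prod_{i,j}\frac{M_{ij}^{B_{ij}}}{B_{ij}!}.
\]
Sum the last product over all nonnegative integer matrices with the revealed counts. The result is $\prod_{a,b}\operatorname{per}(M^{ab})/(\prod R^+!\prod R^-!)$, where $M^{ab}$ is the block of $M$ with row $i$ repeated $R^+_{ib}$ times and column $j$ repeated $R^-_{ja}$ times. Divide these rows and columns by their weights. The resulting matrix has entry sum $S_{ab}$ and entry ratios at most $c^{-3}$. Lemma~\ref{perm} gives
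\[
\log\frac{P(\Pi_\tau\mid\xi)}{Q(\Pi_\tau\mid\xi)}\le\Big(\Lambda_1-\rho\sum_{i<j}\kappa_{ij}-N\Big)+2\rho N+\Phi_\tau+Ck^2\log n.
\]
The bracket has expectation at most $d$, and $E[2\rho N]\le d^2$. Thus, for a fixed $C_0=C_0(c)$,
\begin{equation}\label{U}
0\le D_\tau\le U_\tau:=E\Phi_\tau+C_0(d^2+k^2\log n).
\end{equation}

At stage $1$ we have $\Phi_1\le\sum S_{ab}-N$. Put $m_{ib}=\sum_{j\in b}M_{ij}=\lambda^+_{ib}(1+\delta_{ib})$. For $i\in a$ and $j\in b$ we have $E[R^+_{ib}R^-_{ja}\mid\xi]\le m_{ib}m_{ja}+M_{ij}$. Consequently
\[
E\Big[\sum_{a,b}S_{ab}\,\Big|\,\xi\Big]\le\sum_{i,j}M_{ij}+\sum_{i,b}m_{ib}(2\delta_{ib}+\delta_{ib}^2)+Ck^2 .
\]
Here $m\delta=(m-\lambda^+)+\lambda^+\delta^2$. By \eqref{center}, $E\sum_{i,b}(m_{ib}-\lambda^+_{ib})\le d$ and $E[\lambda^+_{ib}\delta_{ib}^2]\le C\rho$. Also $E\sum M_{ij}\le EN+d$. Hence $E\Phi_1\le C(kd+k^2)$, and
\begin{equation}\label{U1}
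U_1\le CdH .
\end{equation}

\medskip\noindent\textbf{Step 5: The change in one stage.}
Consider a stage that splits $R^+$, and define
\[
m_{ib'}=\sum_{j\in b'}M_{ij}\frac{R^-_{ja}}{\lambda^-_{ja}}=\lambda^+_{ib'}(1+\delta_{ib'}),\qquad
\bar\delta_{ib}=\sum_{b'\subset b}q_{ib'}\delta_{ib'},\qquad
y_{ib}=\frac{\hat\lambda_{ib}(1+\bar\delta_{ib})N_{ab}}{\lambda^+_{ib}S_{ab}}.
\]
Note that $1+\delta_{ib'}\in[c,1/c]$ and $\hat\lambda_{ib}(1+\bar\delta_{ib})=\sum_{b'}m_{ib'}$. It follows that $\sum_{i\in a}R^+_{ib}y_{ib}=N_{ab}$ and, by balance, that $y_{ib}\in[c^2,c^{-2}]$. Set
\begin{align*}
\Gamma&=-\sum_{i,b}R^+_{ib}\log y_{ib}=\sum_{i,b}R^+_{ib}(y_{ib}-1-\log y_{ib})\ \ge\ \frac1C\sum_{i,b}R^+_{ib}(y_{ib}-1)^2,\\
\Delta&=\sum_{i,b}\sum_{b'\subset b}(R^+_{ib'}-R^+_{ib}q_{ib'})\delta_{ib'},\qquad
V=\sum_{i,b}\sum_{b'\subset b}R^+_{ib}q_{ib'}\delta_{ib'}^2 .
\end{align*}
The split increases $\Lambda$ by $\sum R^+_{ib}\log(\hat\lambda_{ib}/\lambda^+_{ib})$. The new blocks satisfy
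\[
N_{ab'}\log(S_{ab'}/N_{ab'})\le S_{ab'}-N_{ab'}=\sum_{i\in a}R^+_{ib'}\delta_{ib'}.
\]
Therefore
\[
\Phi_{\tau+1/2}-\Phi_\tau\le-\Gamma-\sum_{i,b}R^+_{ib}\log(1+\bar\delta_{ib})+\sum_{i,b'}R^+_{ib'}\delta_{ib'}\le-\Gamma+\Delta+CV.
\]
Given $(\xi,\Pi_\tau)$, under $Q$, the variable $\Delta$ is a sum of independent centered terms bounded by $C$, with total variance at most $V$. So $\log E_Qe^{2\Delta}\le CV$. Applying \eqref{DV} to the transition, and then \eqref{U}, gives $2E\Delta\le U_{\tau+1/2}+CEV$. All these quantities are finite, and rearranging yields
\begin{equation}\label{step}
U_{\tau+1/2}+2E\Gamma\le2U_\tau+CEV .
\end{equation}

Balance also gives $q_{ib'}\le CN_{ab'}/N_{ab}$. For each $(a,b')$, choose numbers $u_{ja}\in[1/C,1]$, $j\in b'$, proportional to $1/\lambda^-_{ja}$. Then $\delta_{ib'}=\sum_{j\in b'}R^-_{ja}u_{ja}f^s_{ij}\big/\sum_{j\in b'}R^-_{ja}u_{ja}\bar\kappa^s_{ij}$, so
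\begin{equation}\label{V}
V\le C\sum_{a,b'}\frac1{N_{ab'}}\max_{i\in[n]}\Big(\sum_{j\in b'}R^-_{ja}u_{ja}f^s_{ij}\Big)^2 .
\end{equation}
The transposes of \eqref{step} and \eqref{V} hold for a stage that splits $R^-$.

\medskip\noindent\textbf{Step 6: The cost of an adaptive partition.}
Fix an integer stage $s$ and write $f=f^s$. In each block, let $w^+_{ib}$ and $w^-_{ja}$ be the reciprocals of the stage-$s$ weights, each family scaled to have maximum $1$. For $a,b\in\Pa_s$ and $a',b'\in\Pa_{s+1}$, define
\[
\Psi^-=\sum_{a,b'}\max_i\frac{\big(\sum_{j\in b'}R^-_{ja}w^-_{ja}f_{ij}\big)^2}{N_{ab'}},\qquad
\Psi^+=\sum_{a',b}\max_j\frac{\big(\sum_{i\in a'}R^+_{ib}w^+_{ib}f_{ji}\big)^2}{N_{a'b}},
\]
where $N_{ab'}=\sum_{j\in b'}R^-_{ja}$ and $N_{a'b}=\sum_{i\in a'}R^+_{ib}$. We claim that
\begin{equation}\label{Psi}
E\Psi^\pm\le CW_s,\qquad W_s:=d\,(J_s+k^2\log n).
\end{equation}

By symmetry it suffices to treat $\Psi^-$. Everything in it except $f$ is determined by $(\Pi_s,\bar\G_s)$. So is the event that all degrees are at most $d_+=10d$. This event fails with probability at most $n^{-12}$, and $\Psi^-\le n^2$, so we may restrict attention to it.

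Work under the law in which $\xi$ and $\Pi_s$ are independent given $\bar\G_s$, and condition on $(\Pi_s,\bar\G_s)$. Fix an index $i(a,b')$ in each maximum. There are at most $n^{k^2}$ choices. Let $I_0$ be the set of chosen indices, and condition on their types. The terms with $j\in I_0$ satisfy
\[
\sum_{a,b'}\frac1{N_{ab'}}\Big(\sum_{j\in b'\cap I_0}R^-_{ja}\Big)^2\le\sum_{j\in I_0}\sum_aR^-_{ja}\le k^2d_+ .
\]
The other terms form a vector $\zeta$ of dimension at most $k^2$, with coordinates
\[
\zeta_{ab'}=N_{ab'}^{-1/2}\sum_{j\in b'\setminus I_0}R^-_{ja}w^-_{ja}f_{i(a,b')j}.
\]
By \eqref{center}, $\langle v,\zeta\rangle$ is a sum over $j$ of independent centered variables. The squares of their absolute bounds sum to at most
\[
\sum_{b'}\sum_{j\in b'}\Big(\sum_a\frac{|v_{ab'}|R^-_{ja}}{\sqrt{N_{ab'}}}\Big)^2\le d_+\sum_{a,b'}\sum_{j\in b'}\frac{v_{ab'}^2R^-_{ja}}{N_{ab'}}=d_+\|v\|^2 .
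\]
Hoeffding's lemma gives $Ee^{\langle v,\zeta\rangle}\le e^{d_+\|v\|^2/2}$. Averaging over a Gaussian $v$ with independent coordinates of variance $1/(2d_+)$ gives $Ee^{\|\zeta\|^2/(4d_+)}\le2^{k^2/2}$. Summing over the choices of indices, $\log Ee^{\Psi^-/(8d_+)}\le Ck^2\log n$. The true law has relative entropy $J_s$ from the law just used, so \eqref{DV} proves \eqref{Psi}.

\medskip\noindent\textbf{Step 7: The recursion.}
Let $V$ and $\Gamma$ refer to the step from $s$ to $s+\frac12$. By \eqref{V}, $V\le C\Psi^-$. So \eqref{step} and \eqref{Psi} give
\begin{equation}\label{half}
U_{s+1/2}+E\Gamma+EV\le C(U_s+W_s).
\end{equation}
The next step uses the counts that have just been revealed. For $i\in a$, the numbers
\[
u_{ib'}=c^3\,\frac{q^*_{ab'}}{q_{ib'}}\,\frac{1+\bar\delta_{ib}}{y_{ib}}\,w^+_{ib},\qquad q^*_{ab'}=\min_{i\in a}q_{ib'},
\]
lie in $[1/C,1]$ and are proportional to $1/\lambda^+_{ib'}$. By the transpose of \eqref{V}, the variance term of the next step is at most $C\Theta$, where
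\[
\Theta=\sum_{a',b'}\max_j\frac{Z_{a'b'j}^2}{N_{a'b'}},\qquad Z_{a'b'j}=\sum_{i\in a'}R^+_{ib'}u_{ib'}f_{ji},\qquad N_{a'b'}=\sum_{i\in a'}R^+_{ib'}.
\]

Condition on $(\xi,\Pi_s)$, which fixes $u$, and let bars denote means under $Q$. Then $\bar N_{a'b'}\ge q^*_{ab'}N_{a'b}$, and
\[
\bar Z_{a'b'j}=c^3q^*_{ab'}\sum_{i\in a'}R^+_{ib}w^+_{ib}f_{ji}\frac{1+\bar\delta_{ib}}{y_{ib}}.
\]
Since $\sum_{b'\subset b}q^*_{ab'}\le1$, the Cauchy--Schwarz inequality gives
\[
\bar\Theta:=\sum_{a',b'}\max_j\frac{\bar Z_{a'b'j}^2}{\bar N_{a'b'}}\le2\Psi^++2\sum_{i,b}R^+_{ib}\Big(\frac{1+\bar\delta_{ib}}{y_{ib}}-1\Big)^2\le C(\Psi^++V+\Gamma).
\]

For each pair $(a',b')$, choose an index $j$ and a number $\theta\in n^{-1}\mathbb Z\cap[-\frac14,\frac14]$. There are at most $n^{2k^2}$ joint choices. For each of them, independence under $Q$ gives
\[
E_Q\prod_{a',b'}\prod_{i\in a'}(1+\theta u_{ib'}f_{ji}-\theta^2)^{R^+_{ib'}}\le\exp\sum_{a',b'}(\theta\bar Z_{a'b'j}-\theta^2\bar N_{a'b'})\le e^{\bar\Theta/4}.
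\]
Because $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, the logarithm of the product is at least $\sum(\theta Z_{a'b'j}-3\theta^2N_{a'b'})$. Take the maximizing $j$, and take $\theta$ within $1/n$ of $Z_{a'b'j}/(6N_{a'b'})$. The sum is then at least $\Theta/12-3$. Hence $\log E_Qe^{\Theta/12}\le\bar\Theta/4+Ck^2\log n$. By \eqref{DV}, \eqref{U}, \eqref{Psi} and \eqref{half},
\[
E\Theta\le C(D_{s+1/2}+E\bar\Theta+k^2\log n)\le C(U_s+W_s).
\]
Using \eqref{step} once more, we obtain
\[
U_{s+1}\le C\,(U_s+dJ_s+dk^2\log n).
\]
For $s=1$, \eqref{first} and \eqref{U1} give $U_2\le CdH$. For $s\ge2$, use $J_s\le U_s$, which follows from \eqref{JD} and \eqref{U}. We conclude that $J_t\le C^td^{t-1}H$ for all $t\ge1$.

\medskip\noindent\textbf{Step 8: From information to error.}
By conditional independence of the types, the quantities $I_i=I(\xi_i;\Pi_t\mid\bar\G_t)$ sum to at most $J_t$. The probability that $i$ is a misclassified test vertex is $E[1(\tilde Y_i=0)(1-\eta_{\hat Y_i}(X_i))]$. If $\xi_i$ were independent of $\Pi_t$ given $\bar\G_t$, this would be at least $(1-\pi)L_t$. By Pinsker's inequality it is at least $(1-\pi)L_t-\sqrt{I_i/2}$. Averaging over $i$ completes the proof.
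\end{proof}

In brief, the first pass reveals at most about $kd+k^2\log^2n$ units of information beyond $\F_1$, and each later pass multiplies the excess by at most $Cd$. Improving on $L_t$ requires an excess of order $n$.

\subsection{Attaining the Lower Bound}

We first record two tools. Let $I,J\subset[n]$ be equal or disjoint, and chosen without using the entries in $I\times J$. Bernstein's inequality and a union bound over sign vectors give
\begin{equation}\label{noise}
\max_{x\in[-1,1]^I,\ y\in[-1,1]^J}\big|x^\top(\A-E[\A\mid X_1,\ldots,X_n])y\big|=O_P\big(n+n\sqrt{\rho|J|}\big).
\end{equation}

Say that a sequence of random partitions of deterministic sets $I\subset[n]$ \emph{resolves} a $\sigma$-field $\F$ if every bounded $\F$-measurable $f$ satisfies
\[
\min_{v\text{ constant on cells}}\ \frac1{|I|}\sum_{i\in I}|f(X_i)-v_i|\to0\quad\text{in probability}.
\]
It suffices to check this on a bounded generating family. Indeed, the property passes to Lipschitz functions of finitely many generators, and these are dense in $L^1(\F)$.

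Our algorithms hold out each observed label with probability $\frac12$. The remaining observed labels are called visible.

\begin{lemma}\label{vote}
Suppose that a partition of $[n]$ into at most $\sqrt n$ cells is computed from the graph, the visible labels and a seed, and that it resolves $\F$. Predict by a plurality vote of the held-out labels in each cell. Then $\limsup L$ is at most the Bayes error of $\F$.
\end{lemma}
\begin{proof}
Condition on everything except which of the nonvisible vertices are held out. There are $e^{o(n)}$ predictions that are constant on cells. By Hoeffding's inequality, simultaneously for all of them, the numbers of held-out errors and of test errors are fixed fractions of the number of nonvisible errors, up to $o_P(n)$. The vote minimizes the held-out errors. One of the competing predictions agrees with the Bayes rule of $\F$ on all but $o_P(n)$ vertices. The law of large numbers finishes the proof.
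\end{proof}

\begin{theorem}\label{thm2}
There is a polynomial-time encoder algorithm with $t$ passes and dimension $k$ such that $\limsup L\le L_t$ in every model.
\end{theorem}
\begin{proof}
Fix $h>0$. Define partitions $\mathcal Q_s$ of the latent space, with at most $k_s$ cells, as follows. Let $\mathcal Q_0$ be trivial and $k_0=1$. Obtain $\mathcal Q_s$ by rounding each of the functions
\[
z_{F,y}=\tfrac\pi2\,T(1_F\eta_y),\qquad F\in\mathcal Q_{s-1},\ y\in[K],
\]
to a randomly shifted grid of mesh $h/k_{s-1}$. We may take $k_s$ to depend only on $h,s$ and $K$.

As $h\to0$, every bounded $\F_s$-measurable function is approximated in $L^1$ by functions constant on $\mathcal Q_s$. To see this inductively, approximate an $\F_{s-1}$-measurable $g$, $|g|\le1$, by a function $g_h$, $|g_h|\le1$, constant on $\mathcal Q_{s-1}$. Then $T(g_h\eta_y)$ approximates $T(g\eta_y)$ and varies by at most $2h/\pi$ on each cell of $\mathcal Q_s$. This handles the generators of $\F_s$.

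The sample version uses, in pass $s$, the current sample cells split by visible label. It divides the returned sums by $d$, truncates them at $1$, and rounds them to the same grids. We claim that, for fixed $h$, all but $o_P(n)$ vertices are placed in the cell containing $X_i$. If this holds at level $s-1$, then \eqref{noise} and the law of large numbers show that the normalized sums converge to $z_{F,y}(X_i)$ in average absolute error. Almost surely the grid boundaries carry no mass, so the claim holds at level $s$.

Run this procedure simultaneously for $h=1,\frac12,\ldots,1/r_n$, taking common refinements. Let $r_n\to\infty$ so slowly that at most $\min(k,\sqrt n)$ cells occur. The final partition resolves $\F_t$, and Lemma~\ref{vote} applies.
\end{proof}

\subsection{Lossless Embeddings}

For an $I\times J$ matrix $G$, let $\|G\|_\square=\max x^\top Gy/(|I||J|)$, where $x,y$ range over vectors with entries in $[-1,1]$. Alon and Naor \cite{AN} give a polynomial-time algorithm that finds sign vectors attaining this maximum up to an absolute constant factor. The next lemma combines it with the weak regularity procedure of Frieze and Kannan \cite{FK}.

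\begin{lemma}\label{reg}
Let $I,J$ be deterministic, equal or disjoint, with sizes tending to infinity. Let $\psi$ be a symmetric kernel with values in $[0,1]$, and put $G_{ij}=\psi(X_i,X_j)$. Suppose that $\|\hat G-G\|_\square\to0$ in probability. For any $r_n\to\infty$, one can compute from $\hat G$, in polynomial time, a partition of $I$ with at most $r_n$ cells that resolves $\F^*(\psi)$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$ and start with $G'=0$. Whenever the Alon--Naor algorithm finds $x^\top(\hat G-G')y\ge2\epsilon|I||J|$, add $\epsilon xy^\top$ to $G'$. Allow at most $\epsilon^{-2}$ additions. If $\|\hat G-G\|_\square\le\epsilon$, each addition lowers the mean squared entry of $G-G'$ by at least $\epsilon^2$. The procedure then ends with $\|G-G'\|_\square=O(\epsilon)$.

The matrix $G'$ has at most $2^{\epsilon^{-2}}$ distinct rows, and these define a partition of $I$. For $|g|\le1$, take $y_j=g(X_j)$. The vector $G'y/|J|$ is constant on cells. By the law of large numbers, it approximates the function $x\mapsto E[\psi(x,X)g(X)]$ at the points $X_i$ with average error $O(\epsilon)+o_P(1)$. Take the common refinement over $\epsilon=1,\frac12,\ldots$, as far as the budget $r_n$ permits.
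\end{proof}

The next lemma explains the square roots. It recovers the kernel from the fluctuations of the embedding rather than from its mean.

\begin{lemma}\label{two}
Divide a deterministic set $V_0$ into $r$ fixed cells of size $\ell$, where
\begin{equation}\label{rl}
r/\ell\to\infty,\qquad\rho\ell\to0,\qquad\rho\ell^2\to\infty.
\end{equation}
Put $Z_{ib}=\sum_{j\in b}A_{ij}-r^{-1}\sum_{j\in V_0}A_{ij}$. For $i\in a$ and $j\in b$, let $\hat G_{ij}=Z_{ib}Z_{ja}/\rho$ if $a\ne b$, and $\hat G_{ij}=0$ otherwise. Then $\|\hat G-(\kappa_2(X_i,X_j))\|_\square\to0$ in probability.
\end{lemma}
\begin{proof}
Let $\nu=\rho\ell^2$, so that $\rho|V_0|^2=r^2\nu$. Condition on the latent positions. For $a\ne b$, put $\zeta_{ab}(x)=\sum_{i\in a,j\in b}x_i(A_{ij}-\rho\kappa_{ij})$. Since $\rho\to0$ and $r\to\infty$, uniformly in sign vectors $x,y$,
\begin{equation}\label{mean}
E\sum_{a\ne b}\zeta_{ab}(x)\zeta_{ba}(y)=\sum_{a\ne b}\sum_{i\in a,j\in b}x_iy_j\operatorname{Var}(A_{ij})=\rho\sum_{i,j}x_iy_j\kappa_2(X_i,X_j)+o(r^2\nu).
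\end{equation}

Call a block good if its total weight $w_{ab}$ is at most $2\nu$. Always $|\zeta_{ab}(x)|\le w_{ab}+\nu$, and $E[(w_{ab}+\nu)^21(w_{ab}>2\nu)]\to0$ by a binomial tail bound. Bad blocks are therefore negligible, uniformly in $x$ and $y$.

On a good block, $|\zeta_{ab}(x)|\le3\nu$. Bernstein's inequality then gives $P(|\zeta_{ab}(x)|>u,\ \text{good})\le2e^{-u^2/(4\nu)}$ for all $u>0$. Thus the variables $\zeta_{ab}(x)\zeta_{ba}(y)1(\text{good})/\nu$ have bounded subexponential norms. They are independent for different unordered pairs $\{a,b\}$. For small fixed $\epsilon$, their sum deviates from its mean by $\epsilon r^2$ with probability at most $2e^{-c'\epsilon^2r^2}$, where $c'>0$ is absolute. There are only $4^{r\ell}=e^{o(r^2)}$ pairs of sign vectors. So \eqref{mean} holds without the expectation, with a uniform error $o_P(r^2\nu)$. The same argument gives $\max_x\sum_{a\ne b}\zeta_{ab}(x)^2=O_P(r^2\nu)$.

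It remains to account for the centering. We have $\sum_{i\in a}x_iZ_{ib}=\zeta_{ab}(x)+\sum_{i\in a}x_ie_{ib}$, where $e_{ib}=\rho\sum_{j\in b}\kappa_{ij}-r^{-1}\sum_{j\in V_0}A_{ij}$. Given $X_i$ alone, the two terms of $e_{ib}$ have means within $\rho$ of each other, and variances at most $\rho^2\ell$ and $\rho\ell/r$. Hence
\[
E\sum_{a\ne b}\Big(\sum_{i\in a}|e_{ib}|\Big)^2=O\big(r^2\ell^2(\rho^2\ell+\rho\ell/r)\big)=o(r^2\nu).
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm3}
Suppose that either
\[
\text{(a)}\quad kd^t/n\to\infty,\qquad\text{or}\qquad\text{(b)}\quad t\le2\ \text{ and }\ k^2d^{t-1}/n\to\infty .
\]
Then there is a polynomial-time encoder algorithm with $t$ passes and dimension $k$ such that $\limsup L\le L^*$ in every model satisfying the assumptions of Section~3.1.
\end{theorem}

\begin{proof}
\textbf{Part (a).} We grow classes outward from single vertices. Neighborhood growth is used to compare latent types in \cite{AS}; here all neighborhoods share one partition.

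We may decrease $k$ so that $k\le n/\sqrt d$. Choose $\omega\to\infty$ with $\omega^{t+5}\le\min(d,k,kd^t/n)$. Put $n'=\lfloor n/\omega\rfloor$, $d'=\rho n'$ and $r_0=\lfloor(k-1)/t\rfloor$. Let $p$ be the least positive integer with $\rho r_0d'^{\,p-1}\ge\omega$. For large $n$ we have $p\le t$. Take $r=r_0$ if $p=1$ or $\rho r_0d'^{\,p-2}\le1/\omega$, and take $r=\lfloor r_0/\omega^2\rfloor$ otherwise. Splitting the sequence of values of $n$, we may regard $p$ as fixed. Then $r\to\infty$, $r=o(n)$, $d'\to\infty$, and
\begin{equation}\label{par}
\rho rd'^{\,p-1}\to\infty,\qquad \rho rd'^{\,p-2}\to0\ \text{ if }p\ge2.
\end{equation}

Fix disjoint sets $V_0,\ldots,V_{p-1}$, with $|V_0|=r$ and the others of size $n'$. The set $I$ of remaining vertices has size $n-o(n)$. For $v\in V_0$, let $S^0_v=\{v\}$. Pass $s$ supplies $z_{iv}=\sum_{j\in S_v^{s-1}}A_{ij}$. For $s<p$, assign the vertices $i\in V_s$ independently as follows. If $\sum_vz_{iv}\le1$, put $i$ in at most one class, choosing $S^s_v$ with probability $z_{iv}$. Otherwise leave $i$ unassigned. At most $rp+1\le k$ cells are used.

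Let $m_s=\sum_v|S_v^s|$. Given the earlier layers, the vertices of $V_s$ act independently, and each joins $S^s_v$ with probability at most $\rho|S_v^{s-1}|$. By induction, $E|S^s_v|\le d'^{\,s}$ and $Em_s^2=O(r^2d'^{\,2s})$.

Put $\nu^s_v(f)=d'^{-s}\sum_{i\in S^s_v}f(X_i)$, where $|f|\le1$. Apart from the vertices with $\sum_vz_{iv}>1$, the conditional mean of $\nu_v^s(f)$ is $\nu_v^{s-1}(Tf)$. Such a vertex has at least two neighbors in the previous classes, so the conditional mean of $\sum_vz_{iv}1(\sum_vz_{iv}>1)$ is at most $(\rho m_{s-1})^2$. The expected conditional variance of $\nu^s_v(f)$ is at most $d'^{-s}$. Therefore, uniformly in $f$,
\[
\frac1r\sum_vE|\nu_v^s(f)-\nu_v^{s-1}(Tf)|\le d'^{-s/2}+O(\rho rd'^{\,s-1})\to0\qquad(1\le s<p).
\]
Iterating, $\nu_v^{p-1}(f)$ approximates $T^{p-1}f(X_v)$ in the same sense.

From the last pass, form $\hat G_{iv}=z_{iv}/(\rho d'^{\,p-1})$ for $i\in I$ and $v\in V_0$. Given the classes and all latent positions, its mean is $\nu_v^{p-1}(\kappa(X_i,\cdot))$. The classes are independent of $X_i$. So this mean approximates $\psi(X_i,X_v)$ in average absolute error, where $\psi$ is the kernel of $T^p$. By \eqref{noise} and \eqref{par}, the noise in $\hat G$ has cut norm
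\[
O_P\Big(\frac{1+\sqrt{\rho m_{p-1}}}{\rho rd'^{\,p-1}}\Big)=o_P(1).
\]
Since $T$ is self-adjoint, $T^p$ and $T$ have the same closed range, so $\F^*(\psi)=\F^*$. Lemmas~\ref{reg} and~\ref{vote} finish part (a).

\medskip\noindent\textbf{Part (b).} Because $\kappa$ is a function of $\kappa_2$, it is $\F^*(\kappa_2)\otimes\F^*(\kappa_2)$-measurable. Hence $\F^*\subset\F^*(\kappa_2)$. Choose integers $\omega\to\infty$ with $\omega^{10}\le\min(d,k^2d^{t-1}/n)$. For those $n$ with $kd^t\ge\omega n$, use part (a). We may thus assume that $kd^t<\omega n$.

If $t=1$, then $d\le\sqrt n/\omega^4$. Take $\ell=\lfloor\sqrt n/\omega\rfloor$ and $r=\lfloor n/\ell\rfloor<k$. Condition \eqref{rl} holds, and $V_0$ omits $o(n)$ vertices. Apply Lemmas~\ref{two}, \ref{reg} and~\ref{vote}.

If $t=2$, then $k\ge\omega^5/\sqrt\rho$ and $d^2<n$, so $\rho\le\omega^{-10}$. Take $\ell=\lfloor\omega/\sqrt\rho\rfloor$ and $r=\omega\ell$. Again \eqref{rl} holds, and now $|V_0|=o(n)$ and $\rho|V_0|\to\infty$. By Lemmas~\ref{two} and~\ref{reg}, the first pass yields a partition $\mathcal Q$ of $V_0$, with at most $\omega$ cells, that resolves $\F^*$. It uses only the entries inside $V_0$. Refining by $\mathcal Q$ leaves at most $r\omega+1\le k$ cells.

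For $i\notin V_0$ and $j\in V_0$, the second pass gives $\hat G_{ij}$, the average of $A_{ij'}/\rho$ over $j'$ in the $\mathcal Q$-cell of $j$. Averaging does not increase the cut norm, so the noise is $o_P(1)$ by \eqref{noise}. The kernel $\kappa$ is an $L^1$ limit of finite sums of products of bounded $\F^*$-measurable functions. Averaging over $\mathcal Q$ therefore changes the matrix $(\kappa_{ij})$ by $o_P(1)$ in mean absolute value. Thus $\|\hat G-(\kappa_{ij})\|_\square\to0$, and Lemmas~\ref{reg} and~\ref{vote} apply.
\end{proof}

The three theorems combine to give the thresholds stated in the introduction.

\begin{corollary}
Under the assumptions of the lower bound, fix $t$ and let $k\to\infty$. The optimal error among encoder algorithms with $t$ passes and dimension $k$ converges to
\[
\begin{cases}
L_t,&\text{if }k(d+k\log^2n)d^{t-1}/n\to0,\\[2pt]
L^*,&\text{if }k(d+k)d^{t-1}/n\to\infty,\text{ and either }t\le2\text{ or }k=O(d).
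\end{cases}
\]
In both cases the limit is attained in polynomial time without knowledge of the model.
\end{corollary}

\section{Worked Examples}

\subsection{A Jump from Chance to Zero Error}

Let $X$ be uniform on $\{-1,1\}^2$, let $Y$ record the product of its coordinates, and let $\kappa(x,u)=\frac12+\frac18\langle x,u\rangle$. Both classes have mean zero, so every $\F_t$ is trivial, while $\F^*$ determines $X$. Hence $L_t=\frac12$ for all $t$, and $L^*=0$.

On this binary four-block model, the optimal error falls from $\frac12$ to $0$ at the threshold. For $d=n^{0.3}$, the critical dimension is $n^{0.5+o(1)}$ with one pass, $n^{0.35+o(1)}$ with two, and $n^{0.1}$ with three. With four passes, any diverging dimension suffices.

Theorem~\ref{thm1} also allows $t$ to grow. For any $\log n\le d\le n/2$, an algorithm of dimension $n^{o(1)}$ needs at least $(1-o(1))\log n/\log d$ passes to beat chance here by a fixed margin.

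\subsection{Every Pass Can Help}

Let $X$ be uniform on the vertices of a path of $4q$ types, labeled $1,1,2,2,1,1,2,2,\ldots$. Let $\kappa=\frac34$ for adjacent types and $\kappa=\frac14$ otherwise. Each interior type has one neighbor of each label. By induction, for $t<2q$, the field $\F_t$ isolates the first $t$ and the last $t$ types and leaves the rest in one atom. Reflecting the path exchanges the labels, so this atom is balanced. Therefore
\[
L_t=\frac12-\frac t{4q}.
\]
Each of these passes lowers the optimal error by exactly $1/(4q)$, and no dimension below the threshold can replace a pass.

\subsection{Distances and Kernels}

Suppose that $T$ is injective on $L^2$. Since $Tg=\sum_yT(g\eta_y)$, the function $T^s\eta_y$ is $\F_s$-measurable. By the spectral theorem and injectivity, $\eta_y$ lies in the closed span of $\{T^s\eta_y:s\ge1\}$. Martingale convergence then shows that $L_t$ decreases to the Bayes error of $X$.

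This applies to the Gaussian kernel, which is strictly positive definite on signed measures. It also applies to the rescaled Euclidean distance, for any bounded nonconstant $X$. In that case $\langle g,Tg\rangle<0$ for every nonzero $g$ of mean zero \cite{SR}. If $Tf=0$ and $f\ne0$, we may therefore normalize so that $Ef(X)=1$. Then $g=1-f$ has mean zero and $\langle g,Tg\rangle=\langle1,T1\rangle>0$, a contradiction.

For these pairwise functions, Theorem~\ref{thm2} comes within any $\epsilon$ of the Bayes error using a number of passes that does not depend on $n$. This holds for every distribution considered here, even if only a slowly growing number of entries per row is evaluated.

\section{Conclusion}

Below the threshold, the best any encoder algorithm can do is to compute $t$ steps of a population recursion. In particular, the class-label embedding of \cite{Shen}, followed by a suitable classifier, is asymptotically optimal among all one-pass embeddings of dimension $o(\min(n/d,\sqrt n/\log n))$. Above the threshold, classes built without any labels recover the latent information that the recursion misses.

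Several cases are not settled here. The square-root thresholds carry a gap of $\log n$. For $t\ge3$ and $d^{t+1}\ll n$, our upper and lower bounds on the critical dimension do not match. The upper bounds treat a fixed number of passes. Finally, the lower bound is proved for binary graphs with $\kappa$ bounded away from zero. This suffices to rule out a smaller dimension that works for all general graphs, but exactly observed continuous weights may permit one in particular models.

\end{document}
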